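# Compositional Measures for Recursive Composition Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove existence and uniqueness theorems for the compositional measures of Geman, Potter, and Chi, allowing continuous binding values and unbounded recursion. The main theorems assume a regularity condition, whose principal part is joint absolute continuity of the binding values in a tree. If the recursive binding values are suitably uniform (for instance, finite in number), then any requirement that tall constituents have tall partners implies existence. An extinction criterion gives existence and uniqueness together, and is exact for context-free grammars. Without joint absolute continuity, existence can fail at height four.

## 1 Introduction

A composition system, in the sense of Geman, Potter, and Chi ([5]), builds labeled trees out of primitives, by rules that may inspect the whole of each constituent. Its probability model is specified implicitly. The label and binding value of a random object, which together we call its *type*, have a prescribed distribution. Given the type, the constituents are independent samples *from the model itself*, conditioned to produce that type. A solution of this circular requirement is a *compositional measure*. The coding gains and the prior on scenes in [5] presuppose one, but there may be none, or several.

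When the rules see only labels, the model is a probabilistic context-free grammar, and a solution exists exactly when a branching process dies out (Booth and Thompson [3], Harris [6]; see Sarkar [10] for tree adjoining grammars). Less is known about rules that look deeper. The bottom-up construction of [5] requires the types to be ranked in advance, so that no type can recur within itself. The same paper solves one recursive context-sensitive system, the balanced binary trees, by direct calculation. Potter ([9]) gives an example of nonuniqueness and a setting in which exact calculations are possible.

The most general existence theorem that I know is Chi's ([4]). As quoted in [5, §4.3], it covers discrete systems with finitely many objects of each type. It is said in [5] to apply to various extensions of finite systems, and no novelty is claimed here for discrete systems in which the type bounds the height.

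This paper treats systems in which a type may recur without limit, and in which terminals and binding values may be continuous. We call a system *regular* if the type bounds the number of constituents, the prescribed types are attainable, and the types within a tree have a joint density (§3.2). The last requirement is no restriction when there are countably many types. The results are as follows.

1. Suppose that the system is regular and that its recursive types satisfy a uniformity condition, *tameness*, which holds for any finite set of types of positive probability. Then a compositional measure exists whenever $\rho<1$, where $\rho$ measures the growth of very tall objects through short partners (Theorem 4.1). The condition $\rho\le 1$ does not suffice.
2. In particular, such a system has a compositional measure if, in recursive compositions, a tallest constituent of height $k$ needs a partner of height at least $\phi(k)$, where $\phi$ increases to infinity *however slowly*. No bounded $\phi$ suffices (Corollary 4.2). This contains Chi's theorem as quoted above, and existence for balanced binary trees.
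3. A regular system has exactly one compositional measure if a dominating branching recursion dies out. When the domination is exact, as for context-free grammars, this is also necessary (Theorem 4.3).
4. For finite attribute systems of bounded arity, we determine when existence holds for all choices of binding functions and positive probabilities (Proposition 4.4).
5. Without a joint density, existence can fail even with eight objects of each type (Proposition 5.1).

Several tools are borrowed. The product form of §3.1 is in [5] and [4]. The plan of solving a finite fixed-point problem and passing to a limit is, as I recall it, also Chi's. The joint density plays the role of Milgrom and Weber's absolutely continuous information in Bayesian games ([8]), and §5 adapts the ergodic obstruction found for such games by Simon ([11]) and Hellman ([7]). The uniqueness proof is in the spirit of disagreement percolation (van den Berg and Maes [2]).

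## 2 Example: Strokes in the Continuum

Before the general development, consider a small model of pen strokes. The writing pad is the torus $T=(\mathbb R/\mathbb Z)^2$, and there is one label, "stroke." Two objects $\alpha$ and $\beta$, each a point or a stroke, can be joined into a stroke. The binding value is the *gap*, the vector from the last point of $\alpha$ to the first point of $\beta$.

We ask that an object be a stroke with probability $p\in(0,1)$ and a uniform point otherwise, and that the gap of a stroke have a given bounded density $\psi$. A join is allowed when $\psi$ is positive at the gap and $(\alpha,\beta)\in W$. Here $W$ is any measurable set of pairs of trees that contains all pairs of points and is invariant under translations of the pad. It might require, for instance, that all the points lie in a narrow strip.

Types are continuous and can recur, so neither Chi's theorem nor the bottom-up construction applies. We shall prove the following in §4.3.

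(a) If $W$ allows everything and $p>1/2$, there is no compositional measure.

(b) If $W$ requires that neither part have more than a fixed multiple of the other's number of points, there is one for every $p$.

(c) If $W$ is as in (b), except that single points may also be appended on the right, there is one for every $p<1/2$.

(d) For every $W$, there is exactly one when $p\le 2-\sqrt3$.

The reason for (b) is that a tall stroke can be made only from *two* tall strokes. Probability therefore moves to greater heights at a rate quadratic in the mass of tall objects, and once this mass is small it stays small. An escape to infinite height needs a linear term, which comes from tall objects binding to short ones.

## 3 Weights and Approximations

This section rewrites the definition of a compositional measure as an equation for a function on types. We then solve a truncated equation, and show that for regular systems the limit can fail only through a loss of mass to infinite height.

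### 3.1 Objects and Measures

We use the framework of [5]. The terminal set $T$ is a measurable space, and the label set is $N\subseteq\{1,2,\dots\}$. Each label $l$ has a measurable *binding function* $B_l$ on finite nonempty strings of labeled trees, and a measurable set $\mathcal S_l$ of allowed values. The set of objects $\Omega$ is the smallest set that contains $T$, and contains $l(\alpha^*)$ whenever $\alpha^*=(\alpha_1,\dots,\alpha_j)$ is a string of objects with $B_l(\alpha^*)\in\mathcal S_l$. The height of $\omega$ is $h(\omega)$, with $h=0$ on $T$.

The *skeleton* of a tree is obtained by erasing the terminals from its leaves. Trees with skeleton $s$ are identified with a power of $T$, and the objects among them form a measurable set $\Omega_s$ ([5, Proposition 4.1]).

Let $\mathcal S=\{(l,b):l\in N,\ b\in\mathcal S_l\}$. The type of $\omega=l(\alpha^*)$ is $\tau(\omega)=(l,B_l(\alpha^*))$, and a terminal is its own type. We are given a probability $Q$ on $T\cup N$, positive on each label, and probabilities $Q_l$ on the sets $\mathcal S_l$. They combine into a probability $q$ on $T\cup\mathcal S$, equal to $Q$ on $T$ and to $Q(l)Q_l$ on $\{l\}\times\mathcal S_l$. The *type density* of a measure on $\Omega$ is the $q$-density, when there is one, of its image under $\tau$.

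For a measure $\mu$ on $\Omega$, put $\mu^*=\sum_{j\ge1}\mu^j$. For a measure $\xi$ on strings of objects, define a measure on $\mathcal S$ by
$$\Lambda\xi(A)=\sum_{l}\xi\{\alpha^*:(l,B_l(\alpha^*))\in A\}.$$

> **Definition** ([5]). A probability $P$ on $\Omega$ is a *compositional measure* if $P=Q$ on $T$, $q\ll\Lambda P^*$ on $\mathcal S$, and, with $x=dq/d\Lambda P^*$,
> $$P(d\omega)=x(\tau(\omega))\,P^*(d\alpha^*)\qquad\text{for }\omega=l(\alpha^*)\in\Omega. \tag{1}$$

Throughout, we assume an *arity bound*: an object of type $\tau$ has at most $a(\tau)<\infty$ constituents, where $a$ is measurable. (Example 2 in [5, §4.3] shows what can happen otherwise.) Put $\mathcal S^{(j)}=\{(l,b)\in\mathcal S:l\le j,\ a(l,b)\le j\}$. Counting labels and arities gives
$$\Lambda\mu^*(\mathcal S^{(j)})\le j^2\qquad\text{whenever }\mu(\Omega)\le1. \tag{2}$$

Let $\lambda$ be the measure on $\Omega$ which, on each $\Omega_s$, is the product of $Q|_T$ over the leaves. A *weight* is a measurable function $x:\mathcal S\to[0,\infty)$. It defines a measure
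$$P_x(d\omega)=\prod_v x(\tau_v)\,\lambda(d\omega),$$
where $v$ runs over the nonterminal nodes of $\omega$, and $\tau_v$ is the type of the subtree at $v$.

**Proposition 3.1** *The compositional measures are exactly the measures $P_x$ with type density one.*

**Proof.** By induction on the skeleton, $P_x$ is the only measure that agrees with $Q$ on $T$ and satisfies (1) with the weight $x$. Its image on $\mathcal S$ is $x\cdot\Lambda P_x^*$. Hence a compositional measure has the stated form. Conversely, if $P_x$ has type density one, then it is a probability and $q=x\cdot\Lambda P_x^*$ on $\mathcal S$. Since $\Lambda P_x^*$ is $\sigma$-finite by (2), $x$ is the required derivative. $\square$

### 3.2 Regular Systems

Let $m_s$ be the number of nonterminal nodes of the skeleton $s$. From now on, skeletons have $m_s\ge1$.

> **Definition.** A system with an arity bound is *regular* if
>
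> **a.** $\lambda\{\tau\in A\}>0$ whenever $q(A)>0$;
>
> **b.** for each $s$, the image of $\lambda|_{\Omega_s}$ under $\omega\mapsto(\tau_v)_v$ has a density $f_s$ with respect to $q^{m_s}$.

**Remarks.**

1. By Proposition 3.1, condition (a) is necessary for existence.
2. If $\mathcal S$ is countable and discrete, delete the types of probability zero. This does not change the compositional measures, and afterwards (b) holds, whatever $T$ may be.
3. Under (b), the objects having some node with type in a given $q$-null set form a $\lambda$-null set. Relations between functions will be understood almost everywhere.

Write $f_s(\tau,\sigma)$ with the root type first, and for $n\le\infty$ define
$$G_n(x)(\tau)=\sum_{h(s)\le n}\int f_s(\tau,\sigma)\prod_i x(\sigma_i)\,q^{m_s-1}(d\sigma),\qquad G=G_\infty .$$
This is the $q$-density of $\Lambda(P_x|_{h<n})^*$. Therefore $P_x|_{h\le n}$ has type density $xG_n(x)$ on $\mathcal S$, and the equation to be solved is
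$$xG(x)=1 .$$

Let $\Sigma_j$ be the finite set of skeletons whose height, labels, and arities are all at most $j$. Put
$$g_j(\tau)=\sum_{s\in\Sigma_j}\int\min\{f_s(\tau,\sigma),1\}\,q^{m_s-1}(d\sigma),\qquad U_j=\{\tau\in\mathcal S^{(j)}:g_j(\tau)\ge1/j\}.$$
The sets $U_j$ increase, and by (a) they exhaust $\mathcal S$ up to a null set.

> **Definition.** A measurable set of types is *tame* if it is contained, up to a null set, in some $U_j$.

Thus a tame set is one that is attained, uniformly, by trees of finitely many shapes. Every finite set of types of positive probability is tame.

### 3.3 Approximants

An *approximant of order $n$* is a weight $x_n$ satisfying
$$x_n=1_{\mathcal S^{(n)}}\min\{n,\ 1/G_n(x_n)\}. \tag{3}$$
We write $P_n=P_{x_n}|_{h\le n}$. By (3), $P_n$ has type density at most one, so $P_n(\Omega)\le1$.

One elementary fact will be used twice. If uniformly bounded functions $y_i$ converge weakly to $y$ in $L^2(q)$, then
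$$\int f\,y_i^{\otimes m}\,dq^m\longrightarrow\int f\,y^{\otimes m}\,dq^m\qquad\text{for all }f\in L^1(q^m). \tag{4}$$
This is immediate for indicators of rectangles, and their span is dense in $L^1(q^m)$.

**Proposition 3.2** *A regular system has approximants of every order. There are constants $M_j$ such that every approximant, of any order, is at most $M_j$ on $U_j$.*

**Proof.** The set $\mathcal D=\{x:0\le x\le n1_{\mathcal S^{(n)}}\}$ is closed, convex, and weakly sequentially compact in $L^2(q)$. The right side of (3) maps $\mathcal D$ into itself, and only the finitely many skeletons in $\Sigma_n$ contribute to it. For almost every $\tau$, each $f_s(\tau,\cdot)$ is integrable. By (4) and bounded convergence, the map sends weakly convergent sequences to norm convergent sequences. It is therefore continuous with relatively compact image, and Schauder's theorem gives a fixed point.

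On $\mathcal S^{(n)}$ we have $1/x_n\le1+G_n(x_n)$. By (2) and Markov's inequality, for $n\ge i$ and $\eta>0$,
$$q\{x_n<\eta\}\le q(\mathcal S\setminus\mathcal S^{(i)})+\eta(1+i^2). \tag{5}$$
Fix $j$ and let $r=1+\sum_{s\in\Sigma_j}m_s$. Choose $i\ge j$, and then $\eta\in(0,1)$, so that the right side of (5) is at most $1/(2jr)$. In the integrals defining $G_n(x_n)$, discard every $\sigma$ having a coordinate at which $x_n<\eta$. For $n\ge i$ this gives
$$G_n(x_n)\ge\eta^r\big(g_j-r\,q\{x_n<\eta\}\big)\ge\frac{\eta^r}{2j}\qquad\text{on }U_j .$$
For $n<i$ we have $x_n<i$. Take $M_j=\max\{i,\,2j\eta^{-r}\}$. $\square$

**Proposition 3.3** *Suppose that the system is regular and that, along some sequence of approximants with orders tending to infinity,*
$$\lim_{k\to\infty}\limsup_n P_n\{h>k\}=0. \tag{6}$$
*Then a compositional measure exists.*

**Proof.** By Proposition 3.2 and a diagonal argument, we may assume that $x_n$ converges weakly on each $U_j$ to a weight $x$. Let $\Omega^{k,j}$ be the set of objects of height at most $k$ whose nonterminal nodes all have types in $U_j$. It involves finitely many skeletons. So (4) gives, for measurable $A\subseteq\mathcal S$,
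$$P_n(\Omega^{k,j}\cap\{\tau\in A\})\longrightarrow P_x(\Omega^{k,j}\cap\{\tau\in A\}). \tag{7}$$

Let $\delta_k(j)=\sup_nP_n(\{h\le k\}\setminus\Omega^{k,j})$. We claim that $\delta_k(j)\to0$ as $j\to\infty$, for each $k$. Clearly $\delta_0(j)=0$. Let $i\le j$. An object counted in $\delta_{k+1}(j)$ either has its type outside $U_i$, or has its type in $U_i$ and a constituent counted in $\delta_k(j)$. In the second case there are at most $i$ choices each for the label, the arity, and the position of that constituent. Hence
$$\delta_{k+1}(j)\le q(\mathcal S\setminus U_i)+M_i\,i^3\,\delta_k(j).$$
Letting $j\to\infty$ and then $i\to\infty$ proves the claim by induction.

When $n>\max\{j,M_j\}$, equation (3) gives $x_nG_n(x_n)=1$ on $U_j$. Thus $P_n\{\tau\in A\}\to q(A)$. Together with (7), this yields
$$0\le q(A)-P_x(\Omega^{k,j}\cap\{\tau\in A\})\le\delta_k(j)+\limsup_nP_n\{h>k\}.$$
The sets $\Omega^{k,j}$ exhaust $\Omega$ up to a $\lambda$-null set. Let $j\to\infty$ and then $k\to\infty$ to obtain $P_x\{\tau\in A\}=q(A)$. Proposition 3.1 completes the proof. $\square$

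## 4 Recursive Systems

### 4.1 Existence

Call a measurable set $R\subseteq\mathcal S$ a *recursive set* if, for some finite measurable function $d$ on $\mathcal S\setminus R$, every object of type $\tau\in\mathcal S\setminus R$ has height at most $d(\tau)$. In the countable case, the natural choice is the set of types that occur at unbounded heights.

Fix such an $R$ and a sequence of approximants $x_1,x_2,\dots$. For measurable $V\ge0$ on $\Omega$, define
$$K_{n,k}V(\alpha)=\sum_l\sum_{j\ge1}\sum_{i=1}^j\int 1\{\omega\in\Omega,\ \tau(\omega)\in R\}\;x_n(\tau(\omega))\,V(\omega)\prod_{i'\ne i}P_n|_{h\le k}(d\beta_{i'}),$$
where $\omega=l(\beta_1,\dots,\beta_{i-1},\alpha,\beta_{i+1},\dots,\beta_j)$. This operator sums over the ways of extending $\alpha$ by partners of height at most $k$. Only its action on very tall objects will matter. Put
$$\kappa_m=\sup_k\ \lim_{H\to\infty}\ \limsup_{n\to\infty}\ \operatorname*{ess\,sup}_{h(\alpha)\ge H}K_{n,k}^m1(\alpha),\qquad\rho=\inf_{m\ge1}\kappa_m^{1/m}.$$
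The essential supremum refers to $\lambda$, and is zero over a null set. In applications, $\rho$ can often be bounded without computing any approximant.

**Theorem 4.1** *Let a regular system have a tame recursive set. If $\rho<1$ for some sequence of approximants, then the system has a compositional measure.*

**Proof.** We verify (6) along a subsequence. Choose $J$ with $R\subseteq U_J$, and put $C=M_JJ^3$, so that $K_{n,k}1\le C$ for all $n$ and $k$. Choose $m$ and $\kappa$ with $\kappa_m<\kappa<1$, and set
$$D=\sum_{i=0}^{m-1}C^i,\qquad C_1=1+\frac{D(2+CJ)}{1-\kappa}.$$
Pass to a subsequence along which $w_i=\lim_nP_n\{h=i\}$ exists for every $i$. Then $\sum_iw_i\le1$.

First we find a long band of heights that carries little mass. Fix $0<\epsilon\le1/(4C_1^2)$, and choose $k$ so that
$$\sum_{i>k}w_i<\epsilon,\qquad q\{\tau\in\mathcal S\setminus R:d(\tau)>k\}<\epsilon .$$
By the definition of $\kappa_m$, there is $H>k$ such that, for all large $n$ in the subsequence,
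$$K_{n,k}^m1\le\kappa\ \text{ on }\{h\ge H\},\qquad P_n\{k<h\le H\}\le\epsilon. \tag{8}$$
Fix such an $n$, and let $V=\sum_{i=0}^{m-1}K_{n,k}^i1$. Then $1\le V\le D$, and
$$K_{n,k}V=V-1+K_{n,k}^m1\le V-(1-\kappa)\qquad\text{on }\{h\ge H\}. \tag{9}$$

Next we show that little mass lies beyond the band. For $L\ge H$, put $y_L=P_n\{k<h\le L\}$. The objects with $H<h\le L+1$ are of three kinds.

* The type is outside $R$. Then $d(\tau)>k$, so these objects have mass at most $\epsilon$.
* The type is in $R$, and at least two constituents are taller than $k$. Counting labels, arities, and pairs of positions bounds their mass by $M_JJ^4y_L^2=CJy_L^2$.
* The type is in $R$, and exactly one constituent is taller than $k$. That constituent has height in $[H,L]$. The integral of $V$ over these objects is thus at most $\int_{H\le h\le L}K_{n,k}V\,dP_n$.

Adding the three contributions and using (9),
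$$\int_{H<h\le L+1}V\,dP_n\le D(\epsilon+CJy_L^2)+\int_{H\le h\le L}\big(V-(1-\kappa)\big)\,dP_n .$$
Cancel $\int_{H<h\le L}V\,dP_n$ from both sides. Since $V\ge1$, and $\int_{h=H}V\,dP_n\le D\epsilon$ by (8), we obtain
$$(1-\kappa)\,P_n\{H\le h\le L+1\}\le D(2\epsilon+CJy_L^2).$$
Another use of (8) gives
$$y_{L+1}\le C_1(\epsilon+y_L^2).$$
Now $y_H\le\epsilon$ and $4C_1^2\epsilon\le1$, so induction gives $y_L\le2C_1\epsilon$ for all $L\ge H$. Hence $\limsup_nP_n\{h>k\}\le2C_1\epsilon$. Since $C_1$ does not depend on $\epsilon$, this proves (6). $\square$

Let $\phi\ge0$ be a nondecreasing function of height. Call a system *$\phi$-balanced on $R$* if, whenever an object with type in $R$ has a tallest constituent of height $k$ and $\phi(k)>0$, it has another constituent of height at least $\phi(k)$.

**Corollary 4.2** *If $\phi$ is unbounded, then every regular system that is $\phi$-balanced on a tame recursive set has a compositional measure. If $\phi$ is bounded, then some such system has none.*

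**Proof.** Suppose that $\phi$ is unbounded. Given $k$, choose $H>k$ with $\phi(H)>k$. Then $K_{n,k}1=0$ on $\{h\ge H\}$ for every $n$, so $\rho=0$.

Suppose instead that $\phi\le k$, for an integer $k\ge1$. Take the context-free system
$$S\to SS,\qquad S\to A_k,\qquad A_i\to A_{i-1}\ \ (1<i\le k),\qquad A_1\to t,$$
with $Q$ positive and with probability $3/4$ on $S\to SS$. This one production forms a tame recursive set. Every object labeled $S$ is taller than $k$, so the system is $\phi$-balanced. A compositional measure, conditioned on the label $S$, would give each finite tree the product of its production probabilities. These products sum to $1/3$, the extinction probability, which is a contradiction. $\square$

**Remarks.**

1. With $R=\emptyset$, every regular system in which the type bounds the height has a compositional measure. This includes Chi's theorem as quoted in §1, under the necessary condition that the types be attainable. The balanced binary trees of [5] are an instance of $\phi(k)=k$.
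2. If there are finitely many types, each attainable and of positive probability, then regularity and tameness are automatic. The corollary then places no further condition on the probabilities.
3. Theorem 4.1 is a sufficient condition, and not a characterization (see Example 1 below). I do not know whether tameness can be dropped from the corollary.

### 4.2 Uniqueness

For uniqueness we control all compositions, including the short ones. The idea is to dominate the rules by rules that see only the types of the constituents.

A *symmetry* is a bimeasurable, $Q$-preserving bijection of $T$ which, applied to all leaves, changes no binding value. Call a measure on $\Omega$ *admissible* if it is absolutely continuous with respect to $\lambda$, invariant under all symmetries, and has type density at most one. Every $P_x$ is invariant, so the measures $P_n$ and all compositional measures are admissible.

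> **Definition.** An *envelope* is a kernel $E(\tau,d\sigma^*)$ from $\mathcal S$ to strings over $T\cup\mathcal S$, with each $E(\tau,\cdot)$ finite, nonzero, and absolutely continuous with respect to $q^*$, that has the following property. If $\mu_1,\dots,\mu_j$ are admissible, with type densities $u_1,\dots,u_j$, then $\Lambda(\mu_1\times\dots\times\mu_j)$ has $q$-density at most
> $$\int_{|\sigma^*|=j}\ \prod_{i=1}^ju_i(\sigma_i)\,E(\tau,d\sigma^*).$$
> The envelope is *exact* if equality always holds.

A regular system with countably many types, all of positive probability, always has an envelope. Let $D_\tau$ be a measurable set of strings, of length at most $a(\tau)$, that contains the string of constituent types of every object of type $\tau$. Then
$$E(\tau,\cdot)=q^*(\,\cdot\cap D_\tau)/q(\tau) \tag{10}$$
is an envelope. For a context-free grammar, the smallest such $D_\tau$ makes it exact.

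Let $e(\tau)$ be the total mass of $E(\tau,\cdot)$, and put $c=G(1/e)$. Regularity gives $c>0$. For measurable $u:\mathcal S\to[0,1]$, extended by zero on $T$, define
$$I(u)(\tau)=\int\Big[1-\prod_i\big(1-u(\sigma_i)\big)\Big]E(\tau,d\sigma^*),\qquad F(u)=\min\{1,\ I(u)/c\}.$$
The map $F$ is monotone, and involves no unknown measure. When $c=e$, it is the recursion for the survival probabilities of a branching process.

**Theorem 4.3** *Let a regular system have an envelope. If*
$$F^k(1)\to0\quad\text{almost everywhere as }k\to\infty, \tag{11}$$
*then there is exactly one compositional measure. Conversely, if the envelope is exact and a compositional measure exists, then $c=e$ and (11) holds.*

**Proof.** Let $\nu\le\mu$ be admissible and equal on $T$, and let $u$ be the type density of $\mu-\nu$. The type density of $\nu$ is at most $1-u$. Apply the envelope to each term of
$$\mu^j-\nu^j=\sum_{i=1}^j\nu^{i-1}\times(\mu-\nu)\times\mu^{j-i},$$
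and sum over $j$. The integrands telescope, leaving
$$\Lambda(\mu^*-\nu^*)\le I(u)\,q. \tag{12}$$

*Existence.* The envelope gives $G_n(x_n)\le e$. Hence $x_n\ge1_{\mathcal S^{(n)}}\min\{n,1/e\}$, and these lower bounds increase to $1/e$. By monotone convergence, $c\le\liminf_nG_n(x_n)\le e$, and so $\limsup_nx_n\le1/c$.

Let $u_{n,k}$ be the type density of $P_n|_{h>k}$. An object taller than $k+1$ has a constituent taller than $k$. So (12), with $\mu=P_n$ and $\nu=P_n|_{h\le k}$, gives
$$u_{n,k+1}\le\min\{1,\ x_nI(u_{n,k})\}.$$
Each $E(\tau,\cdot)$ is finite and ignores $q^*$-null sets. Fatou's lemma and induction on $k$ therefore give $\limsup_nu_{n,k}\le F^k(1)$. Thus
$$\limsup_nP_n\{h>k\}\le\int_{\mathcal S}F^k(1)\,dq,$$
and (11) implies (6).

*Uniqueness.* If $P_x$ is compositional, then $1/x=G(x)\le e$. Hence $G(x)\ge G(1/e)=c$, that is, $x\le1/c$.

Let $P=P_x$ and $P'=P_{x'}$ both be compositional, and let $\nu=P\wedge P'$, which is admissible. Since $P$ and $P'$ have the same type distribution, $P-\nu$ and $P'-\nu$ have the *same* type density $u$, and it vanishes on $T$. On objects with type in $\{x\le x'\}$, equation (1) shows that both $P$ and $P'$ dominate $x\nu^*$, and therefore $\nu$ does too. On these objects,
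$$P-\nu\le x\,(P^*-\nu^*).$$
By (12), $u\le xI(u)\le I(u)/c$ on $\{x\le x'\}$. Exchanging $P$ and $P'$ gives the same bound on the complement. Consequently $u\le F(u)$, and so $u\le F^k(1)$ for every $k$. By (11), $u=0$ and $P=P'$.

*Converse.* If the envelope is exact and $P_x$ is compositional, then $G(x)=e$. So $x=1/e$ and $c=e$. Let $u_k$ be the type density of $P_x|_{h>k}$. Exactness, applied to $P_x|_{h\le k}$, gives
$$1-u_{k+1}(\tau)=\frac1{e(\tau)}\int\prod_i\big(1-u_k(\sigma_i)\big)\,E(\tau,d\sigma^*).$$
Thus $u_k=F^k(1)$. These functions decrease, and their integrals $P_x\{h>k\}$ tend to zero. $\square$

### 4.3 Examples

**1. The Threshold in Theorem 4.1.** Take $S\to SS$ with probability $p\in(0,1)$ and $S\to t$ with probability $1-p$. Let $Q(t)=Q(S)=1/2$, and let $R$ consist of the first production. Define
$$z_1(y)=(1-p)/2,\qquad z_{k+1}(y)=z_1+y\,z_k(y)^2.$$
For large $n$, the approximant gives $S\to SS$ the weight $y_n$ determined by $z_n(y_n)=1/2$, and $K_{n,k}1=2y_nz_k(y_n)$ on nonterminal objects.

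The $y_n$ decrease to a limit $y$, and $y\ge2p$ because $y_nz_{n-1}(y_n)^2=p/2$. The numbers $z_k(y)$ are at most $1/2$, and increase to the smaller root $z$ of $z=z_1+yz^2$. Therefore
$$\rho=2yz=1-\sqrt{1-4yz_1}\le1 .$$
If $p\le1/2$, the smaller root equals $1/2$ at $y=2p$ and is strictly increasing in $y$. So $y=2p$, and $\rho=2p$ is the mean number of offspring. If $p>1/2$, the branching process can survive and there is no compositional measure, so Theorem 4.1 forces $\rho=1$. Thus $\rho=1$ is compatible both with existence ($p=1/2$) and with nonexistence.

**2. Strokes.** Return to §2. The binding values in a tree with leaves $t_0,\dots,t_m$ are the $m$ differences $t_i-t_{i-1}$, which are jointly uniform under Lebesgue measure. This gives the joint densities. For the two-leaf skeleton,
$$f_s=\frac{(1-p)^2}{p\,\psi},$$
which is bounded below. The system is therefore regular, $R=\mathcal S$ is tame, and $x_n\le p\psi/(1-p)^2$.

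A binary tree of height $k$ has between $k+1$ and $2^k$ leaves. In case (b) the system is thus $\phi$-balanced for a logarithmically growing $\phi$, and Corollary 4.2 applies.

In case (c), fix $k$. For sufficiently tall $\alpha$, the only possible partner of height at most $k$ is a point on the right. Then
$$K_{n,k}1(\alpha)\le(1-p)\int x_n(b)\,db\le\frac p{1-p},$$
so $\rho<1$ when $p<1/2$.

Translations are symmetries. Hence the gap is uniformly distributed under the product of any two admissible measures, and $E(b,\cdot)=(q\times q)/(p\psi(b))$ is an envelope. Since $c\ge f_s$, every constant $u\in[0,1]$ satisfies
$$F(u)\le\frac{2pu-p^2u^2}{(1-p)^2}.$$
If $p\le2-\sqrt3$, then $2p\le(1-p)^2$, and the right side is less than $u$ for all $u>0$. This gives (11) and proves (d).

If $W$ allows everything, the envelope is exact. Existence would then give (11) with $F(u)=2pu-p^2u^2$ on constants. For $p>1/2$ this map has a fixed point in $(0,1)$, which proves (a).

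**3. Finite Attributes.** Proposition 3.1 of [5] concerns systems with finite $T$ and $N$ in which each object carries one of finitely many *attributes*. The attribute of a composition is determined by its label and the attributes of its constituents, and the binding functions depend only on attributes. Assume also that arities are bounded.

Objects are then the derivation trees of a finite grammar on the attributes that occur, with productions $A\to t$ and $A\to l(A_1,\dots,A_j)$. Say that $A$ *leads to* $A'$ if $A'$ can be reached from $A$ by zero or more productions. The grammar is *expansive* if some production for some $A$ has two right-hand positions whose symbols lead to $A$. Nonexpansive grammars are known to have rational generating functions (Baron and Kuich [1]), and this is the mechanism behind the first half of the next proof.

Discard the labels and types that never occur, and call $q$ *positive* if it charges every terminal and every type.

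**Proposition 4.4** *Fix the objects and attributes of such a system. A compositional measure exists for every choice of attribute-dependent binding functions defining these objects, and every positive $q$, if and only if the grammar is not expansive.*

**Proof.** Suppose that the grammar is not expansive. There are finitely many types, and the system is regular. By Proposition 3.2 and (5), a subsequence of approximants converges to a strictly positive weight $x$. By Fatou's lemma, $P_x(\Omega)\le1$.

Let $Z_A(y)$ be the $P_y$-mass of the objects with attribute $A$. We show that each $Z_A$ is finite and continuous near $x$, by induction over the classes of attributes that lead to one another. A production has at most one right-hand symbol in the class of its left side. So the vector of the $Z_A$ for one class is
$$\sum_{k\ge0}M(y)^kb(y),$$
where the entries of $M$ and $b$ are polynomials, with nonnegative coefficients, in $y$ and the $Z_{A'}(y)$ of lower classes. The matrix $M(x)$ is irreducible or is the $1\times1$ zero matrix. An object of least height in the class shows that $b(x)\ne0$. The series converges at $x$, so pairing it with a positive left Perron vector shows that $M(x)$ has spectral radius less than one. The same holds near $x$, which completes the induction.

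Hence $P_{(1+\delta)x}$ is finite for some $\delta>0$. It dominates $P_n$ for all large $n$ in the subsequence, and (6) follows.

Now suppose that the grammar is expansive, with $r$ attributes. Let each $B_l$ report the string of attributes of its arguments, so that types correspond to productions. Given positive production probabilities $\pi$, put $q=\pi/r$. A compositional measure $P$ gives each attribute mass $1/r$. By (1), $rP(\omega)$ is then the product of $\pi$ over the productions in $\omega$. So the branching process defined by $\pi$ must die out from every attribute.

Select a production witnessing expansiveness, with left side $A_0$. For every other attribute leading to $A_0$, select a production containing a symbol closer to $A_0$. Give each selected production probability at least $1-\delta$. With probability at least $(1-\delta)^{2r}$, the symbol $A_0$ then produces two copies of itself on separate branches. For small $\delta$ this exceeds $1/2$, and the process survives with positive probability. No compositional measure exists. $\square$

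## 5 Dependent Binding Values

One might hope that Chi's finiteness condition would carry over to the continuum with no assumption on joint densities. It does not. In the system below, the weight at one type is tied to the weight at its image under an ergodic map, and the resulting equation has no measurable solution.

**Proposition 5.1** *There is a composition system with one label, only unary compositions, heights at most four, and eight objects of each nonterminal type, which satisfies condition (a) of regularity but has no compositional measure.*

**Proof.** Let $T=[0,1)\times\{0,1\}$, $N=\{l\}$, and $\theta z=2z\bmod1$. Write $l^i$ for $i$ successive applications of the label. The nonterminal objects, for $z\in[0,1)$, are as follows.

| object | binding value |
|---|---|
| $l(z,0)$ | $z$ |
| $l^i(z,1)$, $i=1,2,3$ | $\theta z$ |
| $l^4(z,1)$ | $z$ |

All other strings receive a value outside $\mathcal S_l=[0,1)$. Each allowed value belongs to $1+6+1=8$ objects.

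Put $\epsilon=2^{-20}$. Let $\gamma(z)=2^8$ for $z<1/2$ and $\gamma(z)=2^{14}$ otherwise, and let $\bar\gamma$ be the average of these two values. Give $Q$ the density $\epsilon$ on $[0,1)\times\{0\}$ and the density $\epsilon^4\gamma$ on $[0,1)\times\{1\}$. The remaining mass is $Q(l)=p>0.99$. Let $Q_l$ be Lebesgue measure. The objects $l(z,0)$ ensure condition (a).

Suppose that $P_x$ is compositional. The image of $\gamma(z)\,dz$ under $\theta$ is $\bar\gamma\,dz$, so Proposition 3.1 gives, almost everywhere,
$$\epsilon x(z)+\epsilon^4\bar\gamma\sum_{i=1}^3x(z)^i+\epsilon^4\gamma(z)\,x(z)\,x(\theta z)^3=p .$$
Put $u=\epsilon x$ and $w(z)=\gamma(z)u(\theta z)^3$. Then $u\le1$, and
$$u=\frac p{1+r+w},\qquad\text{where}\quad 0\le r=\bar\gamma(\epsilon^3+\epsilon^2u+\epsilon u^2)<\frac18 .$$
Call $z$ *high* if $u(z)\ge1/2$, and *low* if $u(z)\le2^{-5}$. Then $z$ is high when $w(z)\le1/2$, and low when $w(z)\ge32$. Three consequences hold almost everywhere.

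* If $\theta z$ is high, then $w(z)\ge2^8\cdot2^{-3}$, so $z$ is low.
* If $\theta z$ is low, then $w(z)\le2^{14}\cdot2^{-15}$, so $z$ is high.
* At least one of the two preimages of $z$ is high or low. Indeed, the left preimage is high if $u(z)^3\le2^{-9}$, and the right preimage is low otherwise.

Let $Y$ be the set of points that are neither high nor low. Up to null sets, $\theta$ maps $Y$ into itself by the first two statements, and is one-to-one on $Y$ by the third. Since $\theta$ doubles length locally, $2|Y|\le|Y|$, and $Y$ is null.

Finally, let $\chi=1$ at high points and $\chi=-1$ at low points. Then $\chi\circ\theta=-\chi$ almost everywhere. So $\chi$ is invariant under the ergodic map $z\mapsto4z\bmod1$, and is therefore constant almost everywhere. This contradicts $\chi\circ\theta=-\chi$. $\square$
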